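# On the Size of Tropical Polyhedral Approximations of Backward Reachable Sets for Max-Plus Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Li and Yin approximate a backward reachable set of a max-plus linear system by its closure, written as a finite union of tropical polyhedra. We study how small such a union can be. We construct autonomous systems of dimension $n$ whose target is a single difference-bound region with one strict inequality. Every finite union of tropical polyhedra that contains their backward reachable set, and stays within a bounded distance of it, has size $2^{\Omega(n)}$. The error bound is arbitrary, and each polyhedron may be given by inequalities or by generators. Conversely, the closure of a feasible system of $p$ homogeneous tropical inequalities, $k$ of them strict, is a union of at most $(k+1)^n$ explicit cones with at most $(k+1)p$ inequalities each. The lower bound is therefore optimal up to the constant in the exponent. Finally, for fixed $n$ and $1\le k\le n-6$, an exact description by inequalities with fewer than $(k+1)^{n-k-5}$ pieces can require $\Omega(p^2)$ inequalities.

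## I. Introduction

Max-plus linear systems (MPLS) describe the timing of events that wait for one another, as in production lines and railway networks [1]. Their safety analysis relies on backward reachable sets, which collect the initial states that can lead to a given target. When the target is unsafe, a sound approximation must contain the backward reachable set.

The classical method represents this set as a union of regions given by difference-bound matrices (DBMs) [2]. Tropical polyhedra can be much more concise, but they are closed, whereas the negation of a timing constraint is strict. Allamigeon et al. [3] developed an elimination theory for strict tropical inequalities. They observed in [3, Remark 7] that replacing $<$ by $\le$ can give a set larger than the closure.

Li, Li and Yin [4] recently showed how to compute generators of the closure of a tropical cone cut by one strict inequality. By repeating this step, they approximate backward reachable sets by unions of tropical polyhedra, with the aim of avoiding the exponential cost of DBMs. A sequel treats closed targets under disturbances [5].

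It is known that a single tropical polyhedron can have exponentially many generators [6] or extreme valid inequalities [7]. Those bounds concern conversion between the two forms. They leave open whether a small output exists when one may split the set into pieces, choose a form for each piece, and tolerate an error. We are not aware of an earlier lower bound for tropically convex sets in that setting.

This paper proves three results.

1. The closure of a feasible homogeneous system with $p$ inequalities, $k$ of them strict, is a union of at most $(k+1)^n$ cones with at most $(k+1)p$ inequalities each (Theorem 1).
2. A backward reachable set defined by fewer than $n$ inequalities, only one of them strict, can require size $2^{\Omega(n)}$ from every over-approximating union with bounded error (Theorem 2). Thus no algorithm with the output format of [4] avoids exponential cost in the worst case.
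3. For fixed $n$ and $1\le k\le n-6$, exact descriptions with $o(p^2)$ inequalities can require $(k+1)^{n-k-5}$ pieces (Theorem 3).

Sections II and III fix the notation and the problem, and Section IV outlines the arguments. Sections V, VI and VII prove the three theorems. Section VIII concludes.

## II. Preliminary

### A. Max-Plus Algebra

Let $\mathcal D=\mathbb R\cup\{\varepsilon\}$, where $\varepsilon=-\infty$, with $a\oplus b=\max(a,b)$ and $a\otimes b=a+b$. For vectors, $\oplus$ and the order $\preceq$ are coordinatewise, $\theta\cdot x$ adds $\theta$ to every coordinate, and $(a|x)=\max_i(a_i+x_i)$. All other arithmetic is the usual one. Closures are taken in the product topology of the metric $|\exp a-\exp b|$. A point is *real* if it lies in $\mathbb R^n$. We write $[n]=\{1,\dots,n\}$.

### B. Tropical Cones and Polyhedra

A tropical polyhedron in *$\mathcal M$-form* is the solution set of finitely many inequalities $(a|x)\oplus c\le(b|x)\oplus d$. It is a tropical cone if all the constants $c,d$ equal $\varepsilon$. In *$\mathcal V$-form*, it is the set of combinations
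$$\bigoplus_i\theta_i\cdot v_i\ \oplus\ \bigoplus_j\theta'_j\cdot w_j,\qquad \bigoplus_j\theta'_j=0,$$
of finitely many generators, namely the *rays* $v_i$ and the *points* $w_j$.

The two forms describe the same sets [8]. In particular, a projection of a tropical polyhedron is again one, and so is closed. A tropical polyhedron containing $x$ and $y$ contains $x\oplus\theta\cdot y$ for all $\theta\le0$.

### C. Shattered Sets

A family $\mathcal B$ of subsets of $[h]$ *shatters* $W$ if every subset of $W$ equals $\beta\cap W$ for some $\beta\in\mathcal B$. The Sauer–Shelah lemma [9] states that a family with more than $\sum_{i<d}\binom hi$ members shatters a set of size $d$. The entropy bound $\sum_{i\le h/3}\binom hi<2^{0.92h}$ gives the following case.

**Lemma 1.** If $|\mathcal B|\ge2^{0.92h}$, then $\mathcal B$ shatters a set of size at least $h/3$.

## III. Problem Formulation

Consider the system $x^+=A\otimes x\oplus B\otimes u$ with $u\in\mathcal U\neq\emptyset$. The one-step backward reachable set of $E\subseteq\mathcal D^n$ is
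$$\Upsilon(E)=\{x\mid \exists u\in\mathcal U,\ A\otimes x\oplus B\otimes u\in E\},$$
and $\Upsilon^N(E)$ is its $N$-fold iterate. The system is *autonomous* if all entries of $B$ equal $\varepsilon$.

The basic sets in [4] are the solution sets $S\subseteq\mathcal D^n$ of systems
$$(C_r|x)<(D_r|x)\quad(r\in\Sigma),\qquad (C_r|x)\le(D_r|x)\quad(r\in[p]\setminus\Sigma).\tag{1}$$
We write $k=|\Sigma|$ and assume $k\ge1$. If the system is autonomous and $E$ has the form (1), then so does $\Upsilon^N(E)$. With inputs, one also has to project.

**Definition 1.** A *description* of a set $X$ is a finite list of tropical polyhedra, called *pieces*, whose union is $X$. Each piece is in $\mathcal M$-form or $\mathcal V$-form, with arbitrary coefficients in $\mathcal D$. The *size* is the total number of inequalities and generators, where every piece counts for at least one.

**Definition 2.** For $\rho>0$, a set $X$ is a *$\rho$-approximation* of $S$ if $S\subseteq X$ and every real point of $X$ is within sup-norm distance $\rho$ of a real point of $S$.

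**Problem 1.** How small can a description of $\overline S$, or of a $\rho$-approximation of $S$, be in the worst case?

**Remark 1.** The closure $\overline S$ is a $\rho$-approximation for every $\rho>0$. Without strict inequalities the problem is trivial, since (1) is then a description of size $p$.

## IV. Basic Ideas

For the upper bound, we sort the points of $\overline S$ by a direction along which they can be approached from $S$. Directions in $\{0,\dots,k\}^n$ suffice, and each gives one cone. They play the role of progress measures in games [10]. Replacing strictness by a small margin is an idea used in [3] and [4].

For the lower bound, we build a system in which membership in $\overline S$ expresses the existence of a cut in a graph. In a small description, one piece must contain test points for many cuts. These cuts shatter a large vertex set, and we show that every path through that set needs its own inequality.

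Shattering has been used in this way against depth-three circuits [11], [12]. The cost of expressing reachability without auxiliary variables also appears in the conditional lower bound of [13] for logic programs. The additional difficulty here is that a tropical inequality may compare any variables with any real offsets. We handle this with test points on two scales and a density increment of the kind used in [14].

## V. Describing the Closure by a Union of Tropical Cones

Let $S\ne\emptyset$ be given by (1). Put $\chi_r=1$ for $r\in\Sigma$ and $\chi_r=0$ otherwise. For $\eta>0$, define the cone
$$S_\eta=\{x\mid (C_r|x)+\chi_r\eta\le(D_r|x)\text{ for all }r\}.$$

**Lemma 2.** $S_\eta\subseteq\overline S$.

*Proof.* Let $x\in S_\eta$, $v\in S$ and $\theta\in\mathbb R$. The point $x\oplus\theta\cdot v$ satisfies the non-strict rows. In a strict row, $(C_r|x)$ is either $\varepsilon$ or smaller than $(D_r|x)$, and $\theta+(C_r|v)<\theta+(D_r|v)$. Hence $x\oplus\theta\cdot v\in S$. Now let $\theta\to-\infty$. ∎

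A *cyclic sum* is a number
$$\sum_{j=1}^q\big(D_{r_j,i_{j+1}}-C_{r_j,i_j}\big),\qquad q\le n,\quad i_{q+1}=i_1,$$
in which all entries are finite. There are finitely many cyclic sums. Fix $\delta>0$ such that none lies in $(0,n\delta)$. For integer coefficients, $\delta=1/n$ works.

For $\ell\in\{0,\dots,k\}^n$, let $Q_\ell$ be the cone defined by
$$\max_{i:\ \ell_i=a}(C_{ri}+x_i)\ \le\ \max\Big(\max_{j:\ \ell_j\ge a+\chi_r}(D_{rj}+x_j),\ (D_r|x)-\delta\Big)\tag{2}$$
for all $r\in[p]$ and $a\in\{0,\dots,k\}$. An empty maximum equals $\varepsilon$.

**Theorem 1.** If $S\neq\emptyset$, then $\overline S=\bigcup_\ell Q_\ell$. Thus $\overline S$ is a union of at most $(k+1)^n$ tropical cones with at most $(k+1)p$ inequalities each.

*Proof.* Let $x\in Q_\ell$ and $0<\eta\le\delta/(k+1)$, and put $x'=x+\eta\ell$. Consider a finite term $C_{ri}+x_i$. By (2), one of two cases occurs:

- it is at most $D_{rj}+x_j$ for some $j$ with $\ell_j\ge\ell_i+\chi_r$;
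- it is at most $(D_r|x)-\delta$.

In both cases $C_{ri}+x'_i+\chi_r\eta\le(D_r|x')$. Hence $x'\in S_\eta\subseteq\overline S$, and letting $\eta\to0$ gives $x\in\overline S$.

For the converse, the union is closed, so it suffices to cover each $x\in S$. For every row $r$, choose an index $j(r)$ attaining $(D_r|x)$. Draw an arc $i\to j(r)$ labelled $r$ whenever $C_{ri}+x_i$ is finite and its *slack*
$$(D_r|x)-C_{ri}-x_i$$
is smaller than $\delta$. All slacks are nonnegative, and those of strict rows are positive.

The slacks along a simple cycle add up to a cyclic sum in $[0,n\delta)$, which must be zero. Therefore no arc with a strict label lies on a cycle. Define
$$\ell_i=\big|\{r\in\Sigma\mid i\text{ is reachable from }j(r)\}\big|,$$
where paths of length zero are allowed.

This number does not decrease along arcs. On an arc $i\to j(r)$ with strict label $r$, the row $r$ is counted at $j(r)$ but not at $i$. So $\ell_{j(r)}\ge\ell_i+\chi_r$ on every arc labelled $r$. A finite term that produces no arc has slack at least $\delta$. Hence $x$ satisfies (2). ∎

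**Remark 2.** The cone $Q_\ell$ depends only on the relative order of the entries of $\ell$, so $k+1$ may be replaced by $\min(k+1,n)$ in both bounds. In fixed dimension the total size is therefore linear in $p$. For systems with inputs, Theorem 1 applies to the set before projection.

**Example 1.** The system $x_1\le\max(x_2,x_3)$, $x_2<x_1$ defines $S=\{x_2<x_1\le x_3\}$. Replacing $<$ by $\le$ admits the points $(0,0,-\lambda)$, which are arbitrarily far from $S$. For $\ell=(1,0,1)$, the inequalities (2) read $x_1\le\max(x_2-\delta,x_3)$ and $x_2\le x_1$. They define exactly $\overline S$.

## VI. A Lower Bound for Reachability Analysis with Approximation

### A. The System and the Target

The following lemma is standard. Its depth-first search argument is from [15].

**Lemma 3.** For every $h\ge1$ there is a directed multigraph on $[h]$ with $110h$ arcs in which every vertex set of size at least $h/3$ contains a directed path with more than $2h/15$ vertices.

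*Proof.* Choose $110h$ ordered pairs independently and uniformly. For disjoint sets $Y,Z$ of size at least $h/10$, the probability that no arc goes from $Y$ to $Z$ is at most $\exp(-1.1h)$. There are at most $3^h$ such pairs of sets, and $3<\exp(1.1)$. So some choice has an arc from $Y$ to $Z$ for all of them.

Run depth-first search inside a set $W$ with $|W|\ge h/3$. The stack is always a directed path, and no arc leads from a finished vertex to an unvisited one. Each step lowers the number of unvisited vertices minus the number of finished vertices by one. At some moment these two numbers are equal, so both are below $h/10$. The stack then has more than $h/3-h/5$ vertices. ∎

Let $n$ be large and put $h=\lfloor(n-2)/223\rfloor$. Build a multigraph $G$ as follows:

1. Double every arc of the graph of Lemma 3.
2. Add vertices $s,t$ and the arcs $(s,i)$ and $(i,t)$ for all $i\in[h]$.
3. Add copies of existing arcs until the arc set $F$ has exactly $n-h-2$ elements.

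For large $n$ we have $|F|\le223h$. Paths are simple and are identified with their sets of arcs. Because the arcs were doubled, the following holds for large $n$:

> **(P)** If $W\subseteq[h]$ and $|W|\ge h/3$, then at least $2^{h/8}$ paths from $s$ to $t$ have all their inner vertices in $W$.

The state $(x,z)\in\mathcal D^n$ has a coordinate $x_i$ for each vertex and a coordinate $z_e$ for each arc. The autonomous dynamics are
$$x_i^+=x_i,\qquad z_e^+=\max(z_e,x_j)\quad\text{for }e=(i,j).$$
The target is the DBM region
$$E=\{x_t<x_s,\ \ x_i\le z_e\text{ for all }e=(i,j)\in F\}.$$
Since $A\otimes A=A$, the set $\Upsilon^N(E)$ is the same for all $N\ge1$. It equals
$$S=\{x_t<x_s,\ \ x_i\le\max(x_j,z_e)\text{ for all }e=(i,j)\in F\}.\tag{3}$$

For $\beta\subseteq[h]$, let the *cut* $\partial\beta$ be the set of arcs leaving $\beta\cup\{s\}$. Every path from $s$ to $t$ meets every cut. The arcs at $s$ and $t$ show that
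$$\partial\beta'\subseteq\partial\beta\ \Longrightarrow\ \beta'=\beta.\tag{4}$$

**Lemma 4.** Let $(x,z)$ be a real point.

(i) If $x=0$ and $z_e\ge0$ for all $e$ in some cut, then $(x,z)\in\overline S$.

(ii) If $x_s=0$ and $(x,z)$ is within distance $\rho$ of a real point of $S$, then $z_e\ge-2\rho$ for all $e$ in some cut.

*Proof.* (i) Let the cut be $\partial\beta$. Lowering $x_i$ by any $\eta>0$ for all vertices $i\notin\beta\cup\{s\}$ gives a point of $S$.

(ii) Let $(x',z')$ be the nearby point, and put $\beta=\{i\in[h]\mid x'_i\ge x'_s\}$. For $e=(i,j)\in\partial\beta$ we have $x'_j<x'_s\le x'_i$. By (3), $z'_e\ge x'_i\ge x'_s\ge-\rho$, so $z_e\ge-2\rho$. ∎

### B. Test Points

Fix a description of a $\rho$-approximation $X$ of $S$. Let $\kappa\ge0$ bound the absolute values of all finite coefficients in its $\mathcal M$-form pieces. Put
$$\lambda=2\rho+1,\qquad\Lambda=2\kappa+1.$$
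For $\beta\subseteq[h]$ and $\mu\in\{0,\Lambda\}^F$, the *test point* $\xi(\beta,\mu)$ has $x=0$ and
$$z_e=\begin{cases}\mu_e,&e\in\partial\beta,\\-\lambda,&e\notin\partial\beta.\end{cases}$$
The set $X$ is closed and contains $S$. By Lemma 4(i), it contains every test point.

**Lemma 5.** A piece $Q$ in $\mathcal V$-form with $m$ generators contains test points for at most $m^2$ sets $\beta$.

*Proof.* Write a test point $\xi=\xi(\beta,\mu)\in Q$ as a combination of generators. Choose a point generator $g$ with coefficient $0$. Choose also a generator $g'$ whose term $\theta\cdot g'$ attains the coordinate $x_s=0$. Then $\theta$ is determined by $g'$, so $y=g\oplus\theta\cdot g'$ depends only on the pair $(g,g')$. We have $y\in Q$, $y\preceq\xi$ and $x_s(y)=0$.

The point $y\oplus(-\Lambda-\lambda)\cdot\xi$ is real, lies in $Q$, and has $x_s=0$. All coordinates of its second summand are at most $-\lambda$. Lemma 4(ii) therefore gives a set $\beta'$ with
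$$\partial\beta'\subseteq\{e\mid z_e(y)>-\lambda\}\subseteq\partial\beta.$$
By (4), the three sets coincide. Hence $(g,g')$ determines $\beta$. ∎

Pieces in $\mathcal M$-form require two lemmas.

**Lemma 6.** Let $\Phi$ contain at least a fraction $\theta>0$ of $\{0,\Lambda\}^F$. There are $J\subseteq F$ with $|J|\le5\log_2(1/\theta)$ and $\nu\in\{0,\Lambda\}^J$ with the following property. For all distinct $e,f\notin J$, some $\mu\in\Phi$ satisfies
$$\mu|_J=\nu,\qquad\mu_e=0,\qquad\mu_f=\Lambda.\tag{5}$$

*Proof.* Start with $J=\emptyset$. If (5) fails for $e,f$, then only three patterns occur on these two coordinates among the members of $\Phi$ that extend $\nu$. Add $e,f$ to $J$ and extend $\nu$ by the most frequent pattern. The density of $\Phi$ among the extensions of $\nu$ is multiplied by at least $4/3$. Since a density is at most one, the process stops with $|J|\le2\log_{4/3}(1/\theta)\le5\log_2(1/\theta)$. ∎

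**Lemma 7.** Let $Q$ be a piece in $\mathcal M$-form, let $J\subseteq F$, and let $\nu\in\{0,\Lambda\}^J$. Suppose that a family $\mathcal B'$ of subsets of $[h]$ satisfies:

(a) all its members have the same intersection with the set of endpoints of arcs in $J$;

(b) for every $\beta\in\mathcal B'$ and all distinct $e,f\notin J$, some $\mu$ satisfying (5) has $\xi(\beta,\mu)\in Q$.

If $\mathcal B'$ shatters $W$, then $Q$ has at least as many inequalities as there are paths from $s$ to $t$ with all inner vertices in $W$.

*Proof.* All points in this proof have $x=0$, and we identify them with their $z$-vectors. By (a), no endpoint of an arc of $J$ lies in $W$. Every arc of a path under consideration has an endpoint in $W$, so these paths avoid $J$.

*Step 1: a point outside $Q$.* Fix such a path $P$, with inner vertices $i_1,\dots,i_q$ and arcs $e_0,\dots,e_q$ in order. For $0\le j\le q$, choose $\beta^j\in\mathcal B'$ with
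$$\beta^j\cap\{i_1,\dots,i_q\}=\{i_1,\dots,i_j\}.$$
Then $\partial\beta^j\cap P=\{e_j\}$.

Let $\mathcal Y_j$ be the set of test points $\xi(\beta^j,\mu)\in Q$ with $\mu|_J=\nu$ and $\mu_{e_j}=0$. It is nonempty by (b). Put $\mathcal Y=\bigcup_j\mathcal Y_j$, and let $a\in Q$ be the coordinatewise maximum of $\mathcal Y$. Then $a_e=0$ for all $e\in P$. With $T=\{f\mid a_f=\Lambda\}$, condition (b) gives
$$\partial\beta^j\subseteq\{e_j\}\cup J\cup T\qquad(0\le j\le q).\tag{6}$$

Obtain $y$ from $a$ by lowering the coordinates in $P$ to $-\lambda$. Since $P$ meets every cut, Lemma 4(ii) shows that $y\notin X$. So $y$ violates an inequality $L(z)\le R(z)$ of $Q$. We assign this inequality to $P$. We say that an arc $e$ *occurs* in $L$ or $R$ if $z_e$ has a finite coefficient there.

*Step 2: no arc of $T$ occurs in $L$ or $R$.* Suppose that one occurs in $R$. Then $R(y)\ge\Lambda-\kappa>\kappa$. The terms of $R(a)$ indexed by $P$ are at most $\kappa$, so $R(a)=R(y)$. This gives
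$$L(y)\le L(a)\le R(a)=R(y),$$
a contradiction. Hence no arc of $T$ occurs in $R$. It follows that $L(a)\le R(a)\le\kappa$, so none occurs in $L$ either.

*Step 3: every arc of $P$ occurs in $R$.* Take $c\in\mathcal Y_j$. We claim that $c_f\ge y_f$ for all $f\notin T$:

- If $f\in P$, then $y_f=-\lambda$, the least possible value.
- If $f\in J$, then all members of $\mathcal Y$ agree at $f$, by (a) and $\mu|_J=\nu$.
- Otherwise $f$ lies in none of the cuts in (6), and all members of $\mathcal Y$ equal $-\lambda$ there.

By Step 2, the claim implies $L(c)\ge L(y)$. Thus
$$R(c)\ge L(c)\ge L(y)>R(y).$$
The only coordinate at which $c$ exceeds $y$ is $e_j$. Hence $e_j$ occurs in $R$.

*Step 4: the assignment is injective.* Suppose that $P'$ is assigned the same inequality as $P$. By Step 3, all arcs of $P'$ occur in $R$. By Step 2, $P'$ therefore avoids the set $T$ built from $P$. It also avoids $J$. Since $P'$ meets each cut $\partial\beta^j$, inclusion (6) forces $e_j\in P'$ for all $j$. So $P\subseteq P'$, and by symmetry $P=P'$. ∎

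### C. The Main Result

**Theorem 2.** For every sufficiently large $n$, there are an autonomous MPLS of dimension $n$ and a target $E$ with the following properties.

1. The matrix $A$ has entries in $\{0,\varepsilon\}$, with at most two finite entries per row.
2. The target is one DBM region, defined by fewer than $n$ inequalities, exactly one of which is strict.
3. For all $N\ge1$ and $\rho>0$, every description of a $\rho$-approximation of $\Upsilon^N(E)$ has size at least $2^{n/10^6}$.

In particular, this bound holds for every description of $\overline{\Upsilon^N(E)}$.

*Proof.* We use the system of Section VI-A. Suppose that a description has size at most $\sigma=2^{h/4000}$. It has at most $\sigma$ pieces, so some piece $Q$ contains $\xi(\beta,\mu)$ for at least a fraction $1/\sigma$ of all pairs $(\beta,\mu)$.

Put $\Phi_\beta=\{\mu\mid\xi(\beta,\mu)\in Q\}$. Let $\mathcal B$ be the family of those $\beta$ for which $\Phi_\beta$ has density at least $1/(2\sigma)$. By averaging,
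$$|\mathcal B|\ge2^h/(2\sigma)>\sigma^2.$$
By Lemma 5, $Q$ is in $\mathcal M$-form.

For each $\beta\in\mathcal B$, apply Lemma 6 to $\Phi_\beta$. This gives $(J,\nu)$ with $|J|\le d:=h/800+5$. Record $J$, $\nu$, and the intersection of $\beta$ with the endpoints of the arcs in $J$. The number of possible records is at most
$$\sum_{i\le d}\binom{|F|}{i}2^i4^i\le\Big(\frac{8\,\mathrm e\,|F|}{d}\Big)^d\le(8\,\mathrm e\cdot223\cdot800)^d<2^{22d},$$
where $\mathrm e$ is Euler's number. Some record is therefore shared by a family $\mathcal B'$ with
$$|\mathcal B'|\ge2^{\,h-h/4000-1-22d}\ge2^{0.97h-111}\ge2^{0.92h}$$
for large $h$. This family satisfies (a) and (b) of Lemma 7. By Lemma 1, it shatters a set of size at least $h/3$.

Lemma 7 and (P) now show that $Q$ has at least $2^{h/8}>\sigma$ inequalities, a contradiction. Finally, $h/4000\ge n/10^6$ for large $n$. None of the largeness conditions depends on $\rho$ or on the description. ∎

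**Remark 3.** Theorem 1 describes the closure of (3) with size at most $2^{n+1}n$. So for systems with at most $n$ inequalities, one of them strict, the answer to Problem 1 is $2^{\Theta(n)}$. This holds both for the closure and for every $\rho$. We have not optimized the constant in Theorem 2.

## VII. Limits of Further Improvement

Theorem 1 keeps the size linear in $p$ at the price of $(k+1)^n$ pieces. A fooling-set argument shows that the base $k+1$ cannot be lowered without losing linearity.

**Theorem 3.** Fix $n$ and $k$ with $1\le k\le n-6$. Put $g=n-k-5$ and $K=(k+1)^g$. For every integer $q\ge1$, there is a feasible system (1) with integer coefficients and $p=k+2gKq$ rows, $k$ of them strict, with the following property. Every description of $\overline S$ by fewer than $K$ pieces, all in $\mathcal M$-form, has at least $q^2/125$ inequalities.

*Proof.* Split $[qK]$ into $q$ blocks of $K$ consecutive integers. Choose a *type* map $\tau:[qK]\to\{0,\dots,k\}^g$ that is bijective on each block, and put $\Gamma=5qK$.

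The variables are $x_1,\dots,x_g$, $w_0,\dots,w_k$ and $u,u',v,v'$. The strict rows are $w_0<w_1<\dots<w_k$. For $i\in[g]$ and $\alpha\in[qK]$, add the rows
$$x_i\le\max\big(w_{\tau(\alpha)_i},\ u-2\alpha-1,\ u'+2\alpha-1\big),\tag{7}$$
$$w_{\tau(\alpha)_i}\le\max\big(x_i,\ v-\Gamma\alpha-1,\ v'+\Gamma\alpha-1\big).\tag{8}$$

For $\alpha,\alpha'\in[qK]$, let $\pi(\alpha,\alpha')$ be the point with
$$x=0,\qquad w=0,\qquad u=-u'=2\alpha,\qquad v=-v'=\Gamma\alpha'.$$
At this point, the maximum of the last two terms is $-1$ in the rows (7) with index $\alpha$ and in the rows (8) with index $\alpha'$. It is at least $1$ in all other rows (7) and (8). Near $\pi(\alpha,\alpha')$, the system is therefore equivalent to
$$w_0<\dots<w_k,\qquad w_{\tau(\alpha')_i}\le x_i\le w_{\tau(\alpha)_i}\quad(i\in[g]).$$
This has two consequences.

- If $\tau(\alpha)=\tau(\alpha')$, then $\pi(\alpha,\alpha')\in\overline S$. Indeed, take $w_j=j\eta$ and $x_i=\tau(\alpha)_i\eta$ with $\eta\to0^+$.
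- If $\tau(\alpha)_i<\tau(\alpha')_i$ for some $i$, then $\pi(\alpha,\alpha')\notin\overline S$.

Take a description with fewer than $K$ pieces and an ordered pair of blocks $(I,I')$. There are $K$ pairs in $I\times I'$ whose two entries have the same type. Two of them, say $(\alpha,\alpha'_2)$ and $(\alpha_1,\alpha')$, give points in the same piece. We may name them so that $\tau(\alpha)_i<\tau(\alpha')_i$ for some $i$. Then $\pi(\alpha,\alpha')$ violates an inequality of that piece.

On the points $\pi(\cdot,\cdot)$, each side of this inequality is a maximum of at most five terms: a constant and one term for each of $u,u',v,v'$. Let $f$ be a largest left-hand term at $(\alpha,\alpha')$. Choose right-hand terms $f_1,f_2$ with $f\le f_1$ at $(\alpha_1,\alpha')$ and $f\le f_2$ at $(\alpha,\alpha'_2)$. We claim that $(f,f_1,f_2)$ determines $(I,I')$.

Each difference $f-f_j$ is positive at $(\alpha,\alpha')$. As a function on the plane, it has the form
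$$(\zeta,\zeta')\mapsto a\zeta+b\Gamma\zeta'+c,\qquad |a|\le4,\quad b\in\mathbb Z.$$
If $b\ne0$, any two of its zeros with first coordinate in $[1,qK]$ have second coordinates less than $1$ apart, by the choice of $\Gamma$.

The function $f-f_2$ has $b\neq0$. It vanishes at a point $(\alpha,\zeta')$ with $\zeta'$ in the interval spanned by $I'$. Intervals spanned by different blocks are at least $1$ apart, so $I'$ is determined.

The function $f-f_1$ has $a\neq0$. It vanishes at a point $(\zeta,\alpha')$ with $\zeta$ in the interval spanned by $I$. If $b=0$, then $\zeta=-c/a$. If $b\ne0$, then the integer $\alpha'$ is determined, and hence so is $\zeta$. In both cases $I$ is determined, which proves the claim.

One inequality thus serves at most $5^3$ of the $q^2$ pairs of blocks. ∎

**Remark 4.** For $k=1$, the worst-case number of pieces needed for an exact $\mathcal M$-form description of size $O_n(p)$ lies between $2^{n-6}$ and $2^n$. If $k$ is unrestricted, it is $n^{(1-o(1))n}$. This follows from Remark 2 and from Theorem 3 with $k=\lfloor n/\log n\rfloor$.

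Theorem 2 concerns over-approximations without auxiliary variables. The next two remarks show that both restrictions are necessary.

**Remark 5 (Under-approximation).** Let $S\neq\emptyset$ and $0<\eta\le\delta/(k+1)$. The cone $S_\eta$ has $p$ inequalities. Its real points lie in $S$, because every strict row has a finite coefficient on its right-hand side. By the proof of Theorem 1, every real point of $S$ is within distance $k\eta$ of one of them.

**Remark 6 (Auxiliary variables).** Let $S\ne\emptyset$, and let row $1$ be the only strict row. Then $x\in\overline S$ if and only if $x$ satisfies all rows with $\le$ and there is a $y$ with
$$y\in S_\delta,\qquad y\preceq x,\qquad(D_1|x)\le(D_1|y).$$
This system has $2p+n+1$ inequalities in $2n$ variables.

To see this, let $x\in S$ and take $\ell\in\{0,1\}^n$ from the proof of Theorem 1. Then $\ell_{j(1)}=1$, and $y_i=x_i+\delta(\ell_i-1)$ satisfies the conditions. The set of admissible $x$ is a projection of a tropical cone, so it is closed and contains $\overline S$. Conversely, for an admissible pair $(x,y)$ and $0<\eta\le\delta$, the point $y\oplus(-\eta)\cdot x$ lies in $S_\eta\subseteq\overline S$. It tends to $x$ as $\eta\to0$.

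## VIII. Conclusion

One strict inequality in the target can force every bounded-error over-approximation of a backward reachable set by a union of tropical polyhedra to have size $2^{\Omega(n)}$. This holds even for autonomous systems and for any mixture of inequalities and generators. An explicit decomposition of the closure matches the bound up to the constant in the exponent. Under-approximations, and descriptions with auxiliary variables, avoid this cost for the same sets.

One question remains open. When $p$ is polynomial in $n$ and many rows are strict, our results place the worst-case total size between $2^{\Omega(n)}$ and $2^{O(n\log n)}$. Theorem 3 does not close this gap, because its systems have exponentially many rows.

## References

[1] F. Baccelli, G. Cohen, G. J. Olsder and J.-P. Quadrat, *Synchronization and Linearity*. Wiley, 1992.

[2] D. Adzkiya, B. De Schutter and A. Abate, "Computational techniques for reachability analysis of max-plus-linear systems," *Automatica*, vol. 53, 2015.

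[3] X. Allamigeon, U. Fahrenberg, S. Gaubert, R. D. Katz and A. Legay, "Tropical Fourier–Motzkin elimination, with an application to real-time verification," *Int. J. Algebra Comput.*, vol. 24, 2014.

[4] Y. Li, S. Li and X. Yin, "On the computation and approximation of backward reachable sets for max-plus linear systems using polyhedras," arXiv:2601.10095, 2026.

[5] Y. Li and X. Yin, "On the computation of backward reachable sets for max-plus linear systems with disturbances," arXiv:2603.27902, 2026.

[6] X. Allamigeon, S. Gaubert and R. D. Katz, "The number of extreme points of tropical polyhedra," *J. Combin. Theory Ser. A*, vol. 118, 2011.

[7] X. Allamigeon, S. Gaubert and R. D. Katz, "Tropical polar cones, hypergraph transversals, and mean payoff games," *Linear Algebra Appl.*, vol. 435, 2011.

[8] S. Gaubert and R. D. Katz, "Minimal half-spaces and external representation of tropical polyhedra," *J. Algebraic Combin.*, vol. 33, 2011.

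[9] N. Sauer, "On the density of families of sets," *J. Combin. Theory Ser. A*, vol. 13, 1972.

[10] M. Jurdziński, "Small progress measures for solving parity games," in *Proc. STACS*, 2000.

[11] R. Paturi, M. E. Saks and F. Zane, "Exponential lower bounds for depth three Boolean circuits," *Comput. Complexity*, vol. 9, 2000.

[12] P. Frankl, S. Gryaznov and N. Talebanfard, "A variant of the VC-dimension with applications to depth-3 circuits," arXiv:2111.09671, 2021.

[13] V. Lifschitz and A. Razborov, "Why are there so many loop formulas?" *ACM Trans. Comput. Logic*, vol. 7, 2006.

[14] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman, "Rectangles are nonnegative juntas," *SIAM J. Comput.*, vol. 45, 2016.

[15] I. Ben-Eliezer, M. Krivelevich and B. Sudakov, "The size Ramsey number of a directed path," *J. Combin. Theory Ser. B*, vol. 102, 2012.
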